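# Cross-Validating Small Area Estimators at the Full Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing between small area estimators requires comparing their design-based mean squared errors (MSEs) using the survey to which they were fitted. Existing cross-validation scores target a reduced sample size, and their remainder can be as large as the errors being compared. We show that both obstacles can be removed, up to an exponentially small term. For a two-stage prevalence survey with a known frame, $n$ clusters per stratum and a fixed number of households per cluster, we construct a score for the full-sample MSE difference of any two estimators. Its bias is $e^{-\Theta(n)}$ in the worst case, which is the optimal order. The bound is uniform in the number of areas, covers areas that are almost never sampled, and requires no model or stability condition. We further show that every score assembled from one refit at a time, including $K$-fold cross-validation, can be almost as biased as reporting zero. For the continuous ranked probability score, the optimal bias has order $1/n$. With many strata and bounded influence between them, the MSE difference is estimated at nearly the parametric rate.

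## 1 Introduction

Small area estimation (SAE) produces estimates for domains in which a survey has few observations or none (Rao and Molina, 2015). Area-level, unit-level, geostatistical and machine learning methods can give quite different maps from the same data. The true area prevalences are rarely available, so the choice among these maps must be made from the survey itself.

Dong and Li (2026) formulate this choice as a comparison of design-based MSEs and isolate two obstacles. First, their cross-validation score has a remainder that they describe as unidentifiable. They bound it in terms of the variances of the direct and model-based estimators. The bound vanishes when every area is well sampled, but not when the number of clusters per area stays bounded. Second, the score targets the MSE at the training sample size, and they regard the gap to the full-sample MSE as inestimable. This leaves a basic question: how much of a full-sample comparison is really beyond the reach of the data?

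In this paper, we show that only an exponentially small part is. Our main result is that every bounded statistic of $n$ clusters has a *surrogate* that omits a fixed fraction of them and has the same expectation, up to an exponentially small error, in every population. Validating the surrogate against the omitted clusters therefore scores the full-sample estimator. The error depends on the number of clusters in the stratum and not on the number in the area. The same device handles model-dependent weights, predictive distributions and unsampled areas, three cases that Dong and Li leave open. We also prove that conventional cross-validation cannot achieve this.

These are results about identification and rates. The surrogate is defined through very large convex programs. Our general constants deteriorate exponentially with the number of households per cluster, and we obtain useful numerical bounds only when that number is small.

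The paper proceeds as follows. Section 2 describes the design and the candidate estimators, and Section 3 reviews related work. Section 4 develops the score. Section 5 gives lower bounds and explicit constants, and Section 6 discusses what remains open. All proofs are in the Appendix.

## 2 Motivating Setting: Two-Stage Prevalence Surveys

### 2.1 Survey Design

We use the with-replacement version of the two-stage design common in household surveys. There are $H$ strata, sampled independently. Each has a *frame*, a finite list of clusters $c$ with known sizes. Let $w_c>0$ be the share of cluster $c$ in its stratum and $p_c\in[0,1]$ its prevalence. A *population* is an arbitrary fixed vector $(p_c)$.

In each stratum, $n$ clusters are drawn independently with probabilities $w_c$. At each draw, $m$ households are sampled with replacement. We call $m$ the *take*. The stratum's data are thus independent pairs

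$$
X_j=(C_j,Y_j),\qquad C_j\sim w,\qquad Y_j\mid C_j\sim \mathrm{Binomial}(m,p_{C_j}),\qquad j=1,\dots,n. \tag{1}
$$

The clusters are partitioned into $M$ areas, each within one stratum. Area $i$ has share $\pi_i=\sum_{c\in i}w_c$ and prevalence $\theta_i=\pi_i^{-1}\sum_{c\in i}w_cp_c$. The numbers of areas and of clusters in the frame are unrestricted.

### 2.2 Direct Estimation

Each draw from the stratum of area $i$ gives an unbiased estimate of $\theta_i$,

$$
D_{ij}=\frac{1\{C_j\in i\}\,Y_j}{m\pi_i}.
$$

When the last $t$ draws are held out, we write $\hat\theta_i^w=t^{-1}\sum_{j>n-t}D_{ij}$. This estimator is defined even when no draw falls in the area.

### 2.3 Candidate SAE Models

A candidate estimator is any function from the data of all strata to $[0,1]^M$. It may use the identity of each sampled cluster, and hence its coordinates and any covariates attached to the frame. The class includes the model of Fay and Herriot (1979), beta-binomial and geostatistical models, and discontinuous procedures such as regression trees.

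## 3 Current Approaches to Evaluating Full-Sample Error

The first group of methods splits the sample. Dong and Li (2026) and Kawano, Li and Parker (2026) correct cross-validation scores for the noise in held-out direct estimates. Sanguiao Sande and Zhang (2021) obtain design-unbiased results for arbitrary learners trained on subsamples. In general, the error of a fit to a subsample differs from that of a fit to all the data (see Bates et al., 2024).

The second group exploits a small sample space. For a single binomial count, Chen and Lei (2025) give a Stein-type identity whose remainder is at most $2^{-n}$ times an $n$-th difference of the estimator. In dual form, Bogdanov et al. (2019) and Williamson (2026) show that symmetric distributions on bits with equal low-order marginals have close higher-order marginals. These are the closest results to ours. They correspond to $m=1$ and to statistics that ignore which units were sampled.

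Sample amplification (Axelrod et al., 2020, 2024) simulates additional observations, and Feldman et al. (2026) use it to estimate data-dependent probabilities. For an unrestricted law on $k$ points, amplification needs $n$ of order $\sqrt k$. Here $k$ exceeds the number of clusters in the frame, so such bounds are not uniform over frames.

The third group consists of impossibility results. Luo and Barber (2024) limit the power of black-box tests of an algorithm's risk. Gastpar et al. (2024) exhibit learning rules whose realized loss cannot be estimated. Our results do not conflict with theirs. We target expected loss, allow the score to use the complete definition of the estimators, and obtain concentration only by averaging over strata.

Our proofs borrow several ideas. Hiding altered observations by shuffling comes from sample amplification. Reducing a problem on a large space to a polynomial in pairwise inner products goes back to Delsarte (1973), and Lemma 2 is related to the weak regularity decomposition of Frieze and Kannan (1999). Bias reduction by polynomial approximation follows Tian et al. (2017) and Wu and Yang (2019). One lower bound uses the secret sharing scheme of Shamir (1979).

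## 4 Cross-Validating at the Full Sample Size

### 4.1 Setup and Notation

Expectations are over the design, with the population fixed. We write $\|Z\|_2=(\mathbb EZ^2)^{1/2}$, and $\|g\|_\infty$ for the largest absolute value of a statistic $g$. For two estimators fitted to the full sample, the targets are

$$
\Delta_i=\mathbb E(\hat\theta_i^{(1)}-\theta_i)^2-\mathbb E(\hat\theta_i^{(2)}-\theta_i)^2,\qquad \Delta=\sum_{i=1}^M q_i\Delta_i,
$$

where the weights $q_i\ge0$ sum to one. A *score* is any statistic. It may depend on the frame and on the definitions of the estimators, but not on the population.

With $g_i=\hat\theta_i^{(1)}-\hat\theta_i^{(2)}$, we have

$$
\Delta_i=\mathbb E\big[(\hat\theta_i^{(1)})^2-(\hat\theta_i^{(2)})^2\big]-2\theta_i\,\mathbb Eg_i. \tag{2}
$$

Only the last product is difficult. Estimating it directly would take $n$ draws for $\mathbb Eg_i$ and one more for $\theta_i$.

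### 4.2 Surrogate Statistics

Theorem 1 frees the missing draw, and in fact a fixed fraction of the sample. It concerns a single stratum.

**Theorem 1 (Surrogate statistics).** *For every $m\ge1$ and $\varepsilon\in(0,1]$ there are constants $\kappa\ge4$ and $\nu\in(0,1)$, depending only on $m$ and $\varepsilon$, with the following property. Fix any frame and any integer $1\le t\le\nu n$, and let $\beta=e^{-\kappa t}$. To each statistic $g(X_1,\dots,X_n)$ with $\|g\|_\infty\le1$ one can assign a statistic $g^*(X_1,\dots,X_{n-t})$, with $0^*=0$, such that in every population*

$$
|\mathbb Eg^*-\mathbb Eg|\le\beta, \tag{3}
$$

*and, for any two such statistics $f$ and $g$,*

$$
\|g^*-f^*\|_2\le\beta^{-\varepsilon}\|g-f\|_\infty+\beta\|g-f\|_\infty^{1/2}. \tag{4}
$$

Taking $f=0$ in (4) shows that a bias of $\beta$ costs only a factor of order $\beta^{-\varepsilon}$ in magnitude.

The construction has two steps. We first *collapse* some draws, replacing the count by $m$ or $0$ according to the response of one randomly chosen sampled household. If that response is not rare in its cluster, a unanimous sample could have occurred by chance. A few collapsed draws are therefore hard to detect among $n$, and extrapolating in their number removes almost all of their effect.

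The collapsed draws are binary observations at locations with a known distribution. In the second step, we show that dispensing with some of them reduces to approximating $x^d$ on $[-1,1]$ by a polynomial of lower degree. The size of the frame plays no role in that approximation.

*Remark 1.* The proof uses two properties of the second stage. One is $\mathbb E(Y\mid C=c)=mp_c$. The other is that, for one small $\eta=\eta(\varepsilon)$, a response with frequency at least $\eta$ yields a unanimous sample with probability at least $\eta^m$. Simple random sampling of households without replacement satisfies this with $(\eta/2)^m$ when its sampling fraction is at most $\eta/2$. Theorem 1 then holds with a smaller $\nu$.

### 4.3 A Full-Sample CV Score

For area $i$, apply Theorem 1 to $g_i$ as a function of the data in its own stratum, holding the other strata at their observed values. Define

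$$
\widehat{\mathrm{score}}_i=(\hat\theta_i^{(1)})^2-(\hat\theta_i^{(2)})^2-2g_i^*\,\hat\theta_i^w,\qquad \widehat{\mathrm{score}}_q=\sum_iq_i\,\widehat{\mathrm{score}}_i. \tag{5}
$$

**Theorem 2 (Bias of the full-sample score).** *For every frame, population, pair of estimators and area,*

$$
\big|\mathbb E\,\widehat{\mathrm{score}}_i-\Delta_i\big|\le2e^{-\kappa t}.
$$

*In particular, for $n\ge1/\nu$ and $t=\lfloor\nu n\rfloor$, the bias is at most $2e^{\kappa}e^{-\kappa\nu n}$. The same bounds hold for $\widehat{\mathrm{score}}_q$ as an estimator of $\Delta$.*

Theorem 2 has no training-size gap and no linearization remainder. It does not involve $\pi_i$, so it applies to an area whose expected number of sampled clusters is close to zero.

Ranking two estimators also requires control of the variance. We obtain this by averaging over strata.

*Condition 1.* The weights satisfy $q_i\le\omega\pi_i/H$. For $h\ne h'$, changing the data of stratum $h'$ changes either estimate for any area of stratum $h$ by at most $\gamma_{hh'}$, where $\sum_{h\ne h'}\gamma_{hh'}\le\gamma$ for every $h'$.

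Population weights with strata of comparable size satisfy the first requirement. The second allows effects of order $1/H$ from shared parameters, as well as strong smoothing among a bounded number of neighbouring strata. It does not restrict how an estimator uses the data in its own stratum.

**Theorem 3 (Valid ranking and consistency).** *Under Condition 1, the standard deviation of $\widehat{\mathrm{score}}_q$ is at most*

$$
s=\omega\left\{\frac{10(1+\gamma)\beta^{-\varepsilon}}{\sqrt H}+3\beta\sqrt\gamma\right\}.
$$

*Hence $|\widehat{\mathrm{score}}_q-\Delta|\le2\beta+s/\sqrt\alpha$ with probability at least $1-\alpha$. If $H\ge2$, $n\ge1/\nu$ and $t=\min\{\lfloor\nu n\rfloor,\lceil(\log H)/(2\kappa)\rceil\}$, then*

$$
\|\widehat{\mathrm{score}}_q-\Delta\|_2\le C\omega(1+\gamma)\big(H^{-(1-\varepsilon)/2}+e^{-\kappa\nu n}\big),
$$

*where $C$ depends only on $m$ and $\varepsilon$.*

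For $\varepsilon<1$ and bounded $\omega$ and $\gamma$, the comparison is therefore consistent as $n,H\to\infty$, however fast the number of areas grows. Algorithm 1 collects the steps.

> **Algorithm 1: Full-sample cross-validation**
>
> 1. Fit both estimators to the full sample.
> 2. For each area, compute $g_i^*$ without the last $t$ draws of its stratum.
> 3. Compute $\hat\theta_i^w$ from those $t$ draws and form the scores in (5).
> 4. If $|\widehat{\mathrm{score}}_q|>2\beta+s/\sqrt\alpha$, return estimator 1 for a negative score and estimator 2 for a positive score.
> 5. Otherwise, report that the comparison is inconclusive.

Under Condition 1, the algorithm returns the worse estimator with probability at most $\alpha$. Averaging the score over different held-out sets preserves its expectation and cannot increase its variance.

### 4.4 Scoring Predictive Distributions

Let $\phi(x,\theta)\in[0,1]$ be the loss incurred when the full data are $x$ and the area prevalence is $\theta$. Suppose that $\phi$ is 1-Lipschitz in $\theta$. The main example is the continuous ranked probability score (CRPS) of a predictive distribution function $F_x$ on $[0,1]$,

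$$
\phi(x,\theta)=\int_0^1\big(F_x(z)-1\{\theta\le z\}\big)^2\,dz.
$$

Absolute error and the rescaled interval score also qualify (Gneiting and Raftery, 2007).

**Theorem 4 (CRPS and other Lipschitz losses).** *There is a constant $C_m$, depending only on $m$, such that for every frame, area $i$ and loss $\phi$ as above, some score estimates $\mathbb E\phi(X,\theta_i)$ with bias at most $C_m/n$ in every population.*

*Remark 2.* If $\phi$ is a polynomial in $\theta$ of fixed degree with bounded coefficients, the same proof gives exponentially small bias. This covers the MSE of a single estimator. It also covers squared error with bounded weights that depend on the fitted posterior variance.

### 4.5 The Failure of Single-Fit Cross-Validation

The map $g\mapsto g^*$ is nonlinear, and it combines the values of the estimators on many data sets. Some such interaction is necessary.

Call a rule *single-fit* if its score has the form

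$$
\mathbb E\big[\psi\big(X,U,X',\hat\theta^{(1)}(X'),\hat\theta^{(2)}(X')\big)\,\big|\,X\big].
$$

Here $X$ is the observed sample, $U$ is an independent random seed, and $X'$ is a real or synthetic data set generated from $(X,U)$. Neither $\psi$ nor the generation of $X'$ depends on the estimators. Finite sums of such terms have the same form, since $U$ can select a term.

The class includes $K$-fold and leave-one-area-out cross-validation and the nonparametric bootstrap. It also includes the adjusted score of Dong and Li (2026), whose covariance correction is linear in the fold-specific fits.

**Proposition 1.** *Let $H=1$ and $q_i=1/M$, and let the frame consist of $M>n$ clusters of equal size, each forming an area. For every take and every single-fit rule, there are two estimators and a population for which the bias in estimating $\Delta$ is at least*

$$
\prod_{j=1}^n\Big(1-\frac jM\Big)\ \ge\ 1-\frac{n(n+1)}{2M}.
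$$

Since $|\Delta|\le1$, these rules are essentially no better in the worst case than reporting zero when $M\gg n^2$. On the same problems, the score (5) has exponentially small bias.

## 5 The Size of the Remainder

### 5.1 Lower Bounds

The following bounds apply to all scores, including those tailored to the frame and the estimators.

**Theorem 5 (Limits of identification).** *Let $H=1$, and measure a score by its largest absolute bias over populations.*

*(a) For every $m$ and $n$ and every $b<2^{-n}$, there are a frame and two estimators for which every score for $\Delta$ has bias at least $b$.*

*(b) There is an absolute constant $b_0>0$ such that, for every $m$ and $n$, there are a frame and a forecast for which every score for the expected CRPS has bias at least $b_0/n$.*

*(c) If $m\ge32n^4\log(200n)$, there are a frame and two estimators for which every score for $\Delta$ has bias at least $1/40$.*

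For each fixed take, the minimax bias is therefore $e^{-\Theta(n)}$ for the MSE difference and $\Theta(1/n)$ for the CRPS. Part (c) shows that the constants must depend on the take.

### 5.2 Explicit Constants for Small Takes

For small takes the collapsing step can be skipped. With $0^0=1$, let

$$
R_m=\sum_{y=0}^m\binom my\Big(\frac ym\Big)^y\Big(1-\frac ym\Big)^{m-y}.
$$

**Proposition 2.** *For $t=1$ and every $n$, the surrogate in (5) can be chosen so that*

$$
\big|\mathbb E\,\widehat{\mathrm{score}}_i-\Delta_i\big|\le4\|g_i\|_\infty\,(R_m/4)^{n/2}.
$$

The bound decays exponentially for $m\le6$. Table 1 evaluates it.

**Table 1.** The factor $(R_m/4)^{n/2}$, which holds for any frame and any number of areas.

| $m$ | $R_m$ | $n=50$ | $n=100$ |
|---|---|---|---|
| 1 | 2.000 | $3.0\times10^{-8}$ | $8.9\times10^{-16}$ |
| 2 | 2.500 | $7.9\times10^{-6}$ | $6.2\times10^{-11}$ |
| 3 | 2.889 | $2.9\times10^{-4}$ | $8.6\times10^{-8}$ |
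| 4 | 3.219 | $4.4\times10^{-3}$ | $1.9\times10^{-5}$ |
| 5 | 3.510 | $3.8\times10^{-2}$ | $1.5\times10^{-3}$ |

## 6 Discussion

We have shown that a two-stage survey identifies the full-sample MSE difference of any two small area estimators up to an exponentially small term. The governing sample size is that of the stratum, even when most areas have no data. A large remainder is thus a property of the scoring method, and Proposition 1 shows that changing the folds or adding a covariance correction cannot remove it in general.

Several questions remain. Our proof needs $n$ exponentially large in $m$, whereas Theorem 5(c) excludes only $n$ below roughly $m^{1/4}$. The general constants give no useful guarantee at the take of 25 households used in the Zambia survey studied by Dong and Li. The correct dependence on $m$ is open.

Computation is a separate problem, since our construction evaluates the estimators on all possible data sets of a stratum. Theorems 2 and 4 also control only bias. A score for one rarely sampled area can have a very large variance, and our concentration result concerns only the aggregated MSE difference.

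Finally, we assume with-replacement sampling of clusters, a known frame, and estimators that use households only through cluster counts. Systematic sampling of households need not satisfy the condition in Remark 1. We do not know whether Theorem 1 holds for arbitrary distributions of the cluster counts.

## A Proofs

We write $\|\sigma\|_1$ for the total variation norm of a signed measure. For positive integers $r$ and $k$, we use the polynomial identity

$$
1=x^r\sum_{j=0}^{k-1}\binom{r+j-1}{j}(1-x)^j+(1-x)^k\sum_{j=0}^{r-1}\binom{k+j-1}{j}x^j. \tag{6}
$$

For $x\in[0,1]$, it says that Bernoulli trials reach either $r$ successes or $k$ failures first. In each sum, the binomial coefficients add up to at most $\binom{r+k}{k}$.

### A.1 Proof of Theorem 1

Let $P$ be the law of one draw. Collapsing replaces $Y$ by $m$ with probability $Y/m$, and by $0$ otherwise. The resulting law is given by $\tilde P(c,m)=w_cp_c$ and $\tilde P(c,0)=w_c(1-p_c)$.

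**Lemma 1 (Collapsed draws are hard to detect).** *Let $g$ be a symmetric function of $n$ draws with $\|g\|_\infty\le1$. For $0<\eta\le1/2$ and $1\le j\le n/2$,*

$$
\left|\int g\,d\big\{(P-\tilde P)^{\otimes j}\otimes P^{\otimes(n-j)}\big\}\right|\le\left(2\eta+\sqrt{\frac{2j}{n\eta^m}}\right)^j.
$$

*Proof.* Define $P^\circ$ like $\tilde P$, but round $p_c$ to $0$ if $p_c<\eta$ and to $1$ if $p_c>1-\eta$. Then $\|P^\circ-\tilde P\|_1\le2\eta$. If $P^\circ(c,m)>0$, then $p_c\ge\eta$, so $P(c,m)\ge w_c\eta^m$. The same argument applies at $(c,0)$. Hence $P^\circ\le\eta^{-m}P$, and $\varphi=1-dP^\circ/dP$ satisfies $\mathbb E\varphi=0$ and $\mathbb E\varphi^2\le\eta^{-m}$.

Write $P-\tilde P=\varphi P+(P^\circ-\tilde P)$ and expand the tensor power. Consider a term with $k$ factors $\varphi P$, and fix the $j-k$ coordinates assigned to $P^\circ-\tilde P$. The function $g$ is symmetric in the other $n'=n-j+k\ge n/2$ coordinates. The product of $k$ values of $\varphi$ can therefore be replaced by its average over all $k$-subsets of those coordinates.

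Products over different subsets are orthogonal. The average thus has second moment at most

$$
\eta^{-mk}\Big/\binom{n'}k\le\Big(\frac{2j}{n\eta^m}\Big)^k.
$$

By Cauchy–Schwarz, the term is at most $(2\eta)^{j-k}\{2j/(n\eta^m)\}^{k/2}$ in absolute value. Summing with the binomial theorem gives the result. ∎

**Lemma 2 (Lowering the degree).** *Let $\mathcal V$ be a compact subset of a finite-dimensional real Hilbert space $\mathcal H$. Suppose that*

$$
\Big|x^d-\sum_{j<d}\lambda_jx^j\Big|\le\delta\quad\text{whenever }x=\langle v,v'\rangle\text{ with }v,v'\in\mathcal V,
$$

*and let $\rho>\sqrt\delta$. To each $T\in\mathcal H^{\otimes d}$ with $\|T\|\le1$ one can assign tensors $T_j\in\mathcal H^{\otimes j}$, all zero when $T=0$, such that*

$$
\Big|\langle T,v^{\otimes d}\rangle-\sum_{j<d}|\lambda_j|\langle T_j,v^{\otimes j}\rangle\Big|\le\rho\quad\text{for all }v\in\mathcal V. \tag{7}
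$$

*Moreover, for any two such tensors $T$ and $T'$,*

$$
\Big(\sum_{j<d}|\lambda_j|\,\|T_j-T_j'\|^2\Big)^{1/2}\le\|T-T'\|+\Big(\frac{\sqrt\delta\,\|T-T'\|}{\rho-\sqrt\delta}\Big)^{1/2}. \tag{8}
$$

*Proof.* For a finite signed measure $\sigma$ on $\mathcal V$, set

$$
\sigma_j=\int v^{\otimes j}\,d\sigma(v),\qquad Q(\sigma)^2=\sum_{j<d}|\lambda_j|\,\|\sigma_j\|^2.
$$

Since $\|\sigma_j\|^2=\iint\langle v,v'\rangle^j\,d\sigma(v)\,d\sigma(v')$, the hypothesis gives $\|\sigma_d\|^2\le Q(\sigma)^2+\delta\|\sigma\|_1^2$. Thus

$$
\|\sigma_d\|\le Q(\sigma)+\sqrt\delta\,\|\sigma\|_1. \tag{9}
$$

Consider the concave objective

$$
J_T(\sigma)=\langle T,\sigma_d\rangle-\tfrac12Q(\sigma)^2-\rho\|\sigma\|_1.
$$

By (9), $J_T(\sigma)\le\frac12-(\rho-\sqrt\delta)\|\sigma\|_1$. Also $J_T(0)=0$, and $J_T$ is weak-$*$ upper semicontinuous. It therefore has a maximizer $\sigma$, which satisfies $\|\sigma\|_1\le1/\{2(\rho-\sqrt\delta)\}$. Put $T_j=\sigma_j$. When $T=0$, the maximizer is zero.

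Add to $\sigma$ a point mass of weight $u$ at $v$. The penalty increases by at most $\rho|u|$. Letting $u\to0$ from both sides and using optimality gives (7).

Let $\sigma'$ be the maximizer chosen for $T'$, and write $Q_0=Q(\sigma-\sigma')$. For $0<u<1$,

$$
J_T(\sigma)\ge J_T\big((1-u)\sigma+u\sigma'\big)\ge(1-u)J_T(\sigma)+uJ_T(\sigma')+\tfrac12u(1-u)Q_0^2.
$$

Letting $u\to0$ gives $J_T(\sigma)-J_T(\sigma')\ge Q_0^2/2$. Add the corresponding inequality for $T'$ and apply (9) to $\sigma-\sigma'$:

$$
Q_0^2\le\langle T-T',\sigma_d-\sigma_d'\rangle\le\|T-T'\|\Big(Q_0+\frac{\sqrt\delta}{\rho-\sqrt\delta}\Big).
$$

For nonnegative $x$ and $y$, the inequality $Q_0^2\le x(Q_0+y)$ implies $Q_0\le x+\sqrt{xy}$. This proves (8). ∎

**Lemma 3 (Surrogates for binary draws).** *For positive integers $L$ and $t$, let*

$$
a=Lt,\qquad r=64^{L+1}a,\qquad\rho=2^{-L^2t},\qquad N=\binom{r+t}t. \tag{10}
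$$

*Let $(C_j,B_j)$ be independent pairs with $C_j\sim w$, $B_j\in\{-1,1\}$ and $\mathbb E(B_j\mid C_j=c)=v(c)$. To each function $G$ of $r$ pairs with $\|G\|_\infty\le1$ one can assign a function $G^*$ of $r-t$ pairs, with $0^*=0$, such that for every $v$,*

$$
|\mathbb EG^*-\mathbb EG|\le N\rho,\qquad\|G^*-F^*\|_2\le N8^{a/2}\big(\|G-F\|_\infty+\rho\|G-F\|_\infty^{1/2}\big).
$$

*Proof.* Let $A_j$ average a function over the two values of $B_j$. Both $A_j$ and $I-A_j$ are contractions in the supremum norm, because $(I-A_j)G$ is half the difference between $G$ and its value with $B_j$ reversed.

Expand $I=A_j+(I-A_j)$ successively for $j=1,\dots,r$, and stop a branch as soon as it contains $t$ averaging operators. This writes $G$ as a sum of $\sum_{k\le t}\binom rk\le N$ terms. Each term is obtained from $G$ by a linear contraction. There are two kinds.

A term with $t$ averaging operators does not depend on $t$ of the signs. Integrate their cluster labels against the known law $w$ and relabel the other pairs. This gives a function of $r-t$ pairs with exactly the same expectation.

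Any other term contains $d>r-t$ operators $I-A_j$, with averaging operators in all remaining positions. It is therefore the product of $d$ signs and a function of the labels. After integrating out the other labels and relabelling, it equals $T(C_1,\dots,C_d)B_1\cdots B_d$ with $|T|\le1$. Its expectation is $\langle T,v^{\otimes d}\rangle$, where $\mathcal H=L^2(w)$.

We apply Lemma 2 to these terms, with $\mathcal V$ the set of functions bounded by one. Inner products then lie in $[-1,1]$. In (6), take both integers equal to $a$, substitute $x^{-2}$ for $x$, and multiply by $x^d$:

$$
x^d=\sum_{j<a}\binom{a+j-1}jx^{d-2a-2j}(x^2-1)^j+(x^2-1)^a\sum_{j<a}\binom{a+j-1}jx^{d-2a-2j}.
$$

Both sums are polynomials, since $d-4a\ge r/2$. Write the first as $\sum_j\lambda_jx^j$. Its degree is at most $d-2a\le r-t$, and $\sum_j|\lambda_j|\le8^a$.

For $y\in[0,1]$ and $b>0$, we have $(1-y)^ay^b\le(a/b)^a$. On $[-1,1]$, the remaining term is therefore bounded by

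$$
4^a(1-x^2)^a|x|^{d-4a}\le4^a\Big(\frac{2a}{d-4a}\Big)^a\le\Big(\frac{16a}r\Big)^a\le\frac{\rho^6}4.
$$

Lemma 2 applies with $\delta=\rho^6/4$, for which $\sqrt\delta/(\rho-\sqrt\delta)\le\rho^2$. Replace the term by

$$
\sum_j|\lambda_j|\,T_j(C_1,\dots,C_j)B_1\cdots B_j.
$$

This uses at most $r-t$ pairs and, by (7), changes the expectation by at most $\rho$. By (8) and Cauchy–Schwarz, the replacements for $T$ and $T'$ differ in $L^2$ by at most

$$
\sum_j|\lambda_j|\,\|T_j-T_j'\|\le8^{a/2}\big(\|T-T'\|+\rho\|T-T'\|^{1/2}\big).
$$

For corresponding terms of $G$ and $F$, we have $\|T-T'\|\le\|G-F\|_\infty$. Summing over the terms proves the lemma. ∎

*Proof of Theorem 1.* Take $L=16+\lceil16/\varepsilon\rceil\ge32$ and use the parameters in (10). Set

$$
\tau=2^{-L^2},\qquad\eta=\frac\tau4,\qquad\nu=\frac{\tau^2\eta^m}{8(1+L\,64^{L+1})},\qquad\kappa=L(L-16)\log2.
$$

Then $\rho=\tau^t$, $\beta=2^{16Lt}\rho$ and $2^{16Lt}\le\beta^{-\varepsilon}$. Since $L\ge32$,

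$$
N\le\{e(1+r/t)\}^t\le2^{7Lt},\qquad(1+\tau)^r\le e^{\tau r}\le2^t.
$$

The condition $t\le\nu n$ is equivalent to $r+t\le n\tau^2\eta^m/8$.

Averaging $g$ over permutations preserves its expectation and is a linear contraction, so assume that $g$ is symmetric. Define a linear functional on polynomials of degree at most $n$ by

$$
\Lambda(x^j)=\int g\,d\big(\tilde P^{\otimes j}\otimes P^{\otimes(n-j)}\big).
$$

Then $\Lambda(1)=\mathbb Eg$. By symmetry and Lemma 1, $|\Lambda((1-x)^j)|\le\tau^j$ for $1\le j\le r+t$. Expanding $x=1-(1-x)$ gives

$$
|\Lambda((1-x)^tx^j)|\le\tau^t(1+\tau)^j,\qquad 0\le j<r.
$$

Apply $\Lambda$ to (6) with $k=t$, and write the first sum there as $\sum_{j<t}b_jx^j$. We obtain

$$
\Big|\mathbb Eg-\sum_{j<t}b_j\Lambda(x^{r+j})\Big|\le2^tN\rho,\qquad\sum_{j<t}|b_j|\le2^tN. \tag{11}
$$

Let $Z=(X_1,\dots,X_{n-r})$. For $r$ collapsed draws $\tilde x_1,\dots,\tilde x_r$, define

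$$
G_Z(\tilde x_1,\dots,\tilde x_r)=\frac1{2^tN}\sum_{j<t}b_j\,\mathbb E\big[g(\tilde x_1,\dots,\tilde x_r,Z^{(j)})\mid Z\big],
$$

where $Z^{(j)}$ is $Z$ with its first $j$ draws collapsed. The conditional expectation is over the collapsing alone, so it does not involve the population. We have $\|G_Z\|_\infty\le1$. The sum subtracted in (11) equals $2^tN\,\mathbb EG_Z$ when the arguments of $G_Z$ are drawn from $\tilde P^{\otimes r}$ independently of $Z$.

Identify a collapsed count with a sign, so that $v(c)=2p_c-1$. For each value of $Z$, apply Lemma 3 to $G_Z$. Evaluate $2^tN\,G_Z^*$ at collapsed versions of $X_{n-r+1},\dots,X_{n-t}$, and average over the collapsing. Call the result $g^*$. It depends only on $X_1,\dots,X_{n-t}$, and $0^*=0$.

By (11) and Lemma 3,

$$
|\mathbb Eg^*-\mathbb Eg|\le2^tN\rho+2^tN^2\rho\le2^{16Lt}\rho=\beta.
$$

This is (3). The map $g\mapsto G_Z$ is a linear contraction in the supremum norm, and averaging over the collapsing is a contraction in $L^2$. Hence

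$$
\|g^*-f^*\|_2\le2^tN^28^{a/2}\big(\|g-f\|_\infty+\rho\|g-f\|_\infty^{1/2}\big).
$$

Since $2^tN^28^{a/2}\le2^{16Lt}$, this proves (4). ∎

### A.2 Proof of Theorem 2

Apply (3) conditionally on the other strata and then average, obtaining $|\mathbb Eg_i^*-\mathbb Eg_i|\le\beta$. The held-out estimate $\hat\theta_i^w$ is independent of $g_i^*$ and has mean $\theta_i$. By (2), the bias equals $-2\theta_i(\mathbb Eg_i^*-\mathbb Eg_i)$, and $0\le\theta_i\le1$. ∎

### A.3 Proof of Theorem 3

Write $A=\beta^{-\varepsilon}\ge1$ and $S_h=\sum_{i\in h}q_i\,\widehat{\mathrm{score}}_i$. If random variables $V_i$ are jointly independent of the held-out draws in stratum $h$, then

$$
\Big\|\sum_{i\in h}q_iV_i\hat\theta_i^w\Big\|_2\le\frac\omega H\max_i\|V_i\|_2. \tag{12}
$$

Indeed, one held-out draw belongs to exactly one area, so

$$
\mathbb E\Big(\sum_{i\in h}q_iV_iD_{ij}\Big)^2\le\frac{\omega^2}{H^2}\sum_{i\in h}\pi_i\,\mathbb EV_i^2.
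$$

Averaging over the held-out draws gives (12).

By (4), $\|g_i^*\|_2\le2A$, so $\|S_h\|_2\le5\omega A/H$. Now replace the data of stratum $h'$ by an independent copy. The term $S_{h'}$ changes by at most $10\omega A/H$ in $L^2$.

For an area in a stratum $h\ne h'$, the difference of squares in (5) changes by at most $4\gamma_{hh'}$. As a function of the data in stratum $h$, the statistic $g_i$ changes uniformly by at most $2\gamma_{hh'}$. By (4) and (12), $S_h$ changes in $L^2$ by at most

$$
\frac\omega H\big(8A\gamma_{hh'}+3\beta\sqrt{\gamma_{hh'}}\big).
$$

Since $\sum_{h\ne h'}\sqrt{\gamma_{hh'}}\le\sqrt{H\gamma}$, the total change is at most

$$
\frac\omega H\big\{10A(1+\gamma)+3\beta\sqrt{H\gamma}\big\}=\frac s{\sqrt H}.
$$

The Efron–Stein inequality bounds the variance by half the sum, over $h'$, of the mean squared changes (Boucheron et al., 2013, Theorem 3.1). The variance is therefore at most $s^2$. Theorem 2 and Chebyshev's inequality give the probability statement.

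For the stated choice of $t$, we have $\beta\le H^{-1/2}+e^\kappa e^{-\kappa\nu n}$ and $A\le e^\kappa H^{\varepsilon/2}$. Substituting these into $2\beta+s$, and noting that $\omega\ge1$, gives the final bound. ∎

### A.4 Proof of Theorem 4

We use two classical facts (DeVore and Lorentz, 1993). By Jackson's theorem, a 1-Lipschitz function on $[0,1]$ can be approximated uniformly within $C/t$ by a polynomial of degree $t$, for an absolute constant $C$. By Bernstein's growth inequality, a polynomial of degree $t$ bounded by one on $[-1,1]$ has modulus at most $(|z|+\sqrt{|z|^2+1})^t$ at every complex $z$.

Take $\varepsilon=1$ and $t=\lfloor\nu n\rfloor$. If $t=0$, the zero score suffices after enlarging $C_m$. Otherwise, let $\sum_{l=0}^t\phi_l(x)\theta^l$ be the best uniform approximation to $\phi(x,\theta)$. It is bounded by $2$ on $[0,1]$, and hence by $2\cdot7^t$ on the complex unit circle. Cauchy's estimate gives $|\phi_l(x)|\le2\cdot7^t$.

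Apply Theorem 1 to each rescaled coefficient, conditionally on the other strata. This gives surrogates with $|\mathbb E\phi_l^*-\mathbb E\phi_l|\le2\cdot7^te^{-4t}$. Consider the score

$$
\sum_{l=0}^t\phi_l^*\prod_{j=n-l+1}^nD_{ij}.
$$

By independence, its expectation is $\sum_l\theta_i^l\,\mathbb E\phi_l^*$. Its bias is at most

$$
C/t+2(t+1)7^te^{-4t}\le C'/t.
$$

Finally, $t\ge\nu n/2$. ∎

### A.5 Proof of Proposition 1

For $\xi\in\{-1,1\}^M$, set $p_i=\theta_i=(1+\xi_i)/2$. Fix $\zeta\in\{-1,1\}$. Suppose an input $x'$ consists of $n$ distinct clusters $c_j$ with counts $y_j\in\{0,m\}$, and that $i$ is not among them. Define

$$
g_i(x')=\zeta\,\xi_i\prod_{j=1}^n\xi_{c_j}\Big(\frac{2y_j}m-1\Big).
$$

In all other cases put $g_i(x')=0$. Let $\hat\theta^{(1)}=(1+g)/2$ and $\hat\theta^{(2)}=(1-g)/2$.

The loss difference in area $i$ is $-g_i\xi_i$. On the observed data, each factor in the product equals one. Hence

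$$
\Delta=-\zeta\prod_{j=1}^n(1-j/M).
$$

Now draw $\xi$ uniformly and condition on $(X,U,X')$. The signs of clusters absent from $X$ remain independent and uniform. The conditional law of $g(X')$ does not depend on $\zeta$, as the following cases show.

- If $X'$ is not of the specified form, then $g(X')=0$.
- If its $n$ distinct clusters all occur in $X$, the nonzero entries of $g(X')$ are independent uniform signs.
- If it contains a cluster $c$ absent from $X$, then $g(X')$ equals $\zeta\xi_c$ times a vector that does not involve $\xi_c$.

The expected single-fit score, averaged over $\xi$, is therefore the same for both values of $\zeta$. The two targets have opposite signs. For some $(\xi,\zeta)$, the bias is at least their common absolute value. ∎

### A.6 Proof of Theorem 5

*Parts (a) and (b).* Take one area made of $K$ equal clusters. For $\theta\in\{0,1/K,\dots,1\}$, give prevalence one to a uniformly chosen set of $K\theta$ clusters and zero to the rest. The probability of any pattern on at most $n$ specified clusters is a polynomial in $\theta$ of degree at most $n$. So is the expectation of any score, averaged over these populations.

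For (a), use the estimators $(1\pm g)/2$ with $g=\prod_{j=1}^n(2Y_j/m-1)$. Then $\Delta=-(2\theta-1)^{n+1}$. By Chebyshev's theorem, its uniform distance on $[0,1]$ from the polynomials of degree $n$ is $2^{-n}$.

For (b), use the point forecast $1/2$, whose CRPS is $|\theta-1/2|$. By Bernstein's theorem on the approximation of $|x|$, its distance from those polynomials is at least an absolute constant times $1/n$ (DeVore and Lorentz, 1993).

For fixed $n$, the best errors on the grid converge to these distances as $K\to\infty$. Indeed, the best approximants on the grids have bounded coefficients, so a subsequence converges uniformly. Taking $K$ large proves both parts.

*Part (c).* Choose a prime $Q$ with $n(n+1)<Q\le2n(n+1)\le4n^2$. Label $Q-1$ equal clusters by the nonzero elements of $\mathbb F_Q$. Make each cluster an area, with equal weights. Identify field elements with $0,\dots,Q-1$, and put $p_c=f(c)/Q$ for a polynomial $f$ over $\mathbb F_Q$ of degree at most $n$.

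Consider two priors. Under the first, $f$ is uniform subject to $f(0)=0$. Under the second, it is uniform without restriction. Under both, its values at any $n$ distinct nonzero points are independent and uniform. The data therefore have the same marginal law.

Let the second estimator be the constant $(Q-1)/(2Q)$. The first agrees with it on sampled areas, and agrees with it everywhere if a cluster is repeated. Otherwise, it rounds each $QY_j/m$ to the nearest integer modulo $Q$. It then interpolates these values and $(0,0)$ by a polynomial $\hat f$ of degree at most $n$, and reports $\hat f(c)/Q$ for each unsampled $c$.

First suppose that rounding recovers every $f(C_j)$. Let $V=(Q^2-1)/(12Q^2)\ge2/27$. Fix $n$ distinct sampled clusters and an unsampled cluster $c$. The constant estimator has average loss $V$ at $c$ under both priors. Under the first prior, interpolation has loss zero. Under the second, $\hat f(c)$ and $f(c)$ are independent and uniform, so its average loss is $2V$.

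The prior averages of $\Delta$ would thus be $-\vartheta V$ and $\vartheta V$, where

$$
\vartheta=\prod_{j=1}^n\Big(1-\frac j{Q-1}\Big)\ge\frac12.
$$

By Hoeffding's inequality, some rounding fails with probability at most $2n\exp\{-m/(2Q^2)\}\le1/100$. This changes each average by at most $1/100$. The actual averages therefore have opposite signs and magnitude at least $1/27-1/100>1/40$. Every score has the same average expectation under the two priors, which proves the claim. ∎

### A.7 Proof of Proposition 2

Let $u(y)=R_m^{-1}\max_p\binom myp^y(1-p)^{m-y}$, which is a probability distribution on $\{0,\dots,m\}$. Take $\mathcal H=L^2(w\otimes u)$. Let $\mathcal V$ be the set of densities $v=dP/d(w\otimes u)$ as the population varies. Each density lies in $[0,R_m]$ and has mean one, so $0\le\langle v,v'\rangle\le R_m$.

The monic Chebyshev polynomial of degree $n$ on $[0,R_m]$ is bounded by $\delta=2(R_m/4)^n$. For $\|g\|_\infty\le1$, apply Lemma 2 with $T=g$, $d=n$ and $\rho=2(R_m/4)^{n/2}$. We have $\langle g,v^{\otimes n}\rangle=\mathbb Eg$. By (7), the statistic

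$$
g^*=\sum_{j<n}|\lambda_j|\,T_j(X_1,\dots,X_j)
$$

has expectation within $\rho$ of $\mathbb Eg$, and it uses only $n-1$ draws. Rescaling by $\|g_i\|_\infty$ and repeating the proof of Theorem 2 gives the result. ∎
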